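# Strong convergence for the dynamic mode decomposition with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic mode decomposition (DMD) based on total least squares (TLS) recovers Koopman eigenvalues from noisy snapshot pairs if the noise covariance is known up to a scalar. We remove this condition, assuming only that the two snapshots of a pair have uncorrelated errors with the same covariance. We give a necessary and sufficient condition for the eigenvalues to be identifiable, and an estimator that is strongly convergent whenever it holds. For measure-preserving systems it holds at every noise level, even if the noise depends on the state and passes through nonlinear observables. In the main cases, the eigenpairs are computed from one quadratic eigenvalue problem. The same algorithm recovers continuous spectra below half the Nyquist frequency, and no method can guarantee this for a wider band.

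**Keywords** dynamic mode decomposition, Koopman operator, errors in variables, quadratic eigenvalue problems, strong convergence of random variables

## 1. Introduction

The spectrum of the Koopman operator describes the frequencies and growth rates of a nonlinear dynamical system. The dynamic mode decomposition (DMD) [1] estimates it from two matrices $X,Y\in\mathbb R^{m\times n}$, whose corresponding columns are snapshots taken one time step apart.

Measurement noise biases the DMD, and total least squares (TLS) was introduced in [2, 3] to remove the bias. Aishima [4], building on [5, 6], proved that the resulting eigenvalues converge with probability one. This theorem, its later extension [7], and the general consistency theorems of [8] all require the noise covariance to be known up to a scalar. In practice, sensors have different accuracies and correlated errors. For nonlinear observables, the covariance also depends on the unknown distribution of the state.

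Existing ways around this difficulty need other information. Subspace DMD [9] and the identification of hidden Markov models [10] use at least three consecutive snapshots. The Frisch scheme [11] assumes a diagonal covariance. The results of [12, 13] apply to pairs, but they need independent additive errors and conditions on the distribution of the signal. The forward-backward DMD [2] also uses pairs only, but its justification there is an expansion for small noise.

We show that, in most cases of interest, it is enough to know that *the same sensor took both snapshots*. The results are as follows.

- **An algorithm (Theorem 8).** If no product of two eigenvalues equals $-1$, a quadratic eigenvalue problem gives strongly convergent eigenpairs, Jordan blocks included. The noise may be arbitrarily large for stable systems and for measure-preserving systems. For every other system, it may be as large as an explicit bound.
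- **The exact limit (Theorems 10 and 12).** We list all systems compatible with the second moments of the data. This gives a necessary and sufficient condition for identifiability of the eigenvalues, and one estimator that converges whenever the condition holds.
- **Continuous spectra (Theorems 15, 16 and 18).** For measure-preserving systems, we allow any memoryless sensor and drop the finite-dimensional invariant subspace assumed in [4]. The algorithm recovers the noise-free spectral measures if all frequencies are below half the Nyquist frequency. This bound is sharp.

Section 2 states the noise model, and Section 3 explains why TLS fails in it. Section 4 presents the algorithm and proves its convergence. Section 5 derives the necessary and sufficient condition. Section 6 treats general sensors and continuous spectra, and Section 7 closes the paper.

## 2. Koopman spectral analysis and the noise model

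Let $f$ be a map on a state space $\Omega$, with Koopman operator $\mathcal Kg=g\circ f$. Suppose that the components of $g=[g_1,\dots,g_m]^\top$ span an $r$-dimensional space that $\mathcal K$ maps onto itself. Then $g\circ f=Ag$ for a matrix $A$. The values of $g$ span an $r$-dimensional subspace $\mathcal U$ with $A\mathcal U=\mathcal U$, and the eigenvalues of $A$ on $\mathcal U$ are eigenvalues of $\mathcal K$.

This leads to the signal model of [4, Problem 7], in which we also allow $r=m$. We write $\mathcal R$ for the range, ${}^+$ for the pseudoinverse, and $\preceq$ for the positive semidefinite order.

**Problem 1** Let an $r$-dimensional subspace $\mathcal U\subset\mathbb R^m$, a matrix $A$ with $A\mathcal U=\mathcal U$, and vectors $\bar x_1,\bar x_2,\ldots\in\mathcal U$ be unknown. For $\bar X=[\bar x_1,\dots,\bar x_n]$, suppose that
$$n^{-1}\bar X\bar X^\top\to G,\qquad \mathcal R(G)=\mathcal U .$$
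Given $r$, $X=\bar X+E$ and $Y=A\bar X+F$, find the eigenpairs of $A$ on $\mathcal U$.

We normalize $A$ to vanish on $\mathcal U^\perp$. The *eigenvalues of $A$* always mean its $r$ eigenvalues on $\mathcal U$, counted with multiplicity.

**Assumption 2** The columns of $[E^\top,F^\top]^\top$ are independent copies of a centered random vector with covariance $\operatorname{diag}(\Sigma,\Sigma)$. The matrix $\Sigma\succeq0$ is arbitrary and unknown.

We call the triple $(A,G,\Sigma)$ a *model*. Put $Z=[X^\top,Y^\top]^\top$, $M_n=n^{-1}ZZ^\top$, and
$$P_n=n^{-1}XX^\top,\qquad C_n=n^{-1}YX^\top,\qquad D_n=n^{-1}(YY^\top-XX^\top).$$
The next lemma is standard; compare [5].

**Lemma 3** With probability one,
$$M_n\to M=M(A,G,\Sigma):=\begin{pmatrix}G+\Sigma&GA^\top\\ AG&AGA^\top+\Sigma\end{pmatrix},\tag{1}$$
and $\mathcal R(M_n)\subset\mathcal R(M)$ for all $n$.

**Proof** The strong law of large numbers applies to the products of noise terms. Since $\sum_{\ell\le n}\|\bar x_\ell\|^2=O(n)$, summation by parts gives $\sum_\ell\ell^{-2}\|\bar x_\ell\|^2<\infty$. By Kolmogorov's criterion, the averaged products of signal and noise therefore tend to zero. This proves (1).

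The matrix $M$ is the sum of a signal part and a noise part, both positive semidefinite. Each signal column lies in the range of the first, and each noise column lies almost surely in the range of the second. Both ranges are contained in $\mathcal R(M)$. (QED)

The almost sure convergence results in Sections 4 and 5 use the noise only through this lemma.

## 3. Total least squares DMD

Let $[Z_1^\top,Z_2^\top]^\top\in\mathbb R^{2m\times r}$ consist of the leading $r$ left singular vectors of $Z$. The TLS DMD [2, 3] returns the eigenvalues of $Z_1^+Z_2$.

**Theorem 4 ([4, Theorems 11 and 13])** If $\Sigma=\sigma^2I$, these eigenvalues converge to eigenvalues of $A$ with probability one.

The condition on $\Sigma$ cannot be dropped. Let $m=r=2$, let $A$ be the rotation by $\theta\in(0,\pi)$, and take
$$G=I,\qquad \Sigma=\operatorname{diag}(s,0),\qquad J=\operatorname{diag}(1,-1).$$
The two planes $\{(x,\pm Jx)\}$ are invariant under $M$, which acts on them as $I+\Sigma\pm A^\top J$. Each of these matrices has trace $2+s$ and distinct eigenvalues. Hence each plane contains one of the two leading eigenvectors of $M$.

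The first halves $x_\pm$ of these eigenvectors have polar angles $-\alpha/2$ and $\beta/2$, where $\alpha=\arg(s/2+e^{i\theta})$ and $\beta=\arg(s/2-e^{-i\theta})$. The TLS matrix converges to the matrix sending $x_\pm$ to $\pm Jx_\pm$. It has determinant one and trace
$$2\,\frac{\sin((\beta-\alpha)/2)}{\sin((\beta+\alpha)/2)},$$
which tends to zero as $s\to\infty$. The limiting eigenvalues thus stay on the unit circle, but they approach $\pm i$ whatever the true frequency is.

One could whiten the data if $\Sigma$ were known. However, for $r=m$, a model has $2m^2+m$ parameters, exactly as many as the symmetric matrix $M$. It is therefore not evident that $M$ determines either $\Sigma$ or the eigenvalues.

## 4. Proposed algorithm and convergence analysis

For every scalar $\lambda$, the errors in $Y-\lambda X$ and $X+\lambda Y$ have cross moment $\lambda\Sigma-\lambda\Sigma=0$. Consequently,
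$$n^{-1}(Y-\lambda X)(X+\lambda Y)^\top=C_n+\lambda D_n-\lambda^2C_n^\top\ \to\ (A-\lambda I)G(I+\lambda A^\top).\tag{2}$$
The limit does not contain $\Sigma$. On $\mathcal U$, its determinant has $2r$ roots: the eigenvalues $\lambda_i$ of $A$ and their *mirror images* $-1/\lambda_i$. The difficulty is to decide which are which.

For $m=1$, (2) gives the classical equation for the slope in orthogonal regression. When $AGA^\top=G$, its limit leads to the matrix square root used in the forward-backward DMD [2], whose sign is ambiguous. Our algorithm selects the roots by a score.

---

**Algorithm 1** DMD with unknown noise covariance

**Require:** $X,Y\in\mathbb R^{m\times n}$ and the rank $r$

1. Let $\hat U$ consist of the leading $r$ left singular vectors of $C_n$. Put $\hat P=\hat U^\top P_n\hat U$, $\hat C=\hat U^\top C_n\hat U$ and $\hat D=\hat U^\top D_n\hat U$.
2. Compute the $2r$ eigenvalues $\lambda$ of
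$$H_n=\begin{pmatrix}0&\hat C\hat C^{-\top}\\ I&\hat D\hat C^{-\top}\end{pmatrix},$$
each with a left eigenvector $[u^*,\lambda u^*]$, where $\|u\|=1$.
3. Give each eigenvalue the score $\operatorname{Re}(u^*\hat Cu/\lambda)/(u^*\hat Pu)$.
4. Keep the $r$ eigenvalues of largest score (*score rule*). If the system is known to be stable, keep instead the $r$ eigenvalues of smallest modulus (*modulus rule*).
5. Write the corresponding left invariant subspace of $H_n$ as the row space of $[I,\hat B]$. Return $\hat A=\hat U\hat B\hat U^\top$ and its eigenpairs.

---

The eigenvector equation in line 2 is $u^*(\hat C+\lambda\hat D-\lambda^2\hat C^\top)=0$. The eigenvalues of $\hat B$ are those kept in line 4. After the projection, the cost is that of one eigenvalue problem of order $2r$.

For the analysis, let $U$ be an orthonormal basis of $\mathcal U$, and put $B=U^\top AU$ and $\Gamma=U^\top GU$.

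**Definition 5** A model is *nonresonant* if $\lambda_i\lambda_j\ne-1$ for all $i,j$. It is *definite* if
$$W_0+B^\top W_0B=\Gamma^{-1}\tag{3}$$
has a solution $W_0\succeq0$.

Neither property involves $\Sigma$.

**Lemma 6** A model is definite if $AGA^\top\preceq G$, if $AGA^\top\succeq G$, or if $\Gamma^{-1/2}B\Gamma^{1/2}$ is normal.

**Proof** A change of basis reduces the claim to $\Gamma=I$. In the first case, $\|B\|\le1$. For $0<t<1$, put
$$W_t=\sum_{k\ge0}(-t)^k(B^k)^\top B^k .$$
This is an alternating series whose unsigned terms decrease in the semidefinite order, so $0\preceq W_t\preceq I$. Also $W_t+tB^\top W_tB=I$. Any accumulation point as $t\to1$ solves (3).

In the second case, the same argument gives a solution $W$ for $B^{-1}$, and $W_0=B^{-\top}WB^{-1}$ solves (3). In the third case, take $W_0=(I+B^\top B)^{-1}$. (QED)

Data sampled from an invariant measure satisfy $AGA^\top=G$. The third case means that there is a basis of Koopman eigenfunctions that are orthogonal over the data. It allows growing and decaying modes together.

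For a nonresonant model, let $s_{\min}$ denote the smallest singular value, and define
$$\delta=\min_{\lambda\in\{-1/\lambda_1,\dots,-1/\lambda_r\}}\frac{s_{\min}\big(\Gamma^{-1/2}(B-\lambda I)\Gamma^{1/2}\big)^2}{1+|\lambda|^2}>0 .$$
The next lemma explains the score.

**Lemma 7** Let the model be nonresonant. Suppose that $u\neq0$ and $u^*(B-\lambda I)\Gamma(I+\lambda B^\top)=0$, and put $e=u^*B\Gamma u/\lambda$.

(i) If $\lambda$ is an eigenvalue of $B$, then $e=u^*\Gamma u$.

(ii) Otherwise, $e$ is real and $e\le(1-\delta)u^*\Gamma u$. If the model is definite, then also $e\le0$.

**Proof** In case (i), $I+\lambda B^\top$ is nonsingular. Thus $u^*B=\lambda u^*$, and the claim follows.

In case (ii), put $v=\Gamma(B^\top-\bar\lambda I)u\ne0$. The hypothesis says that $Bv=-v/\bar\lambda$. Hence
$$v^*\Gamma^{-1}v=v^*(B^\top-\bar\lambda I)u=-(1+|\lambda|^2)\,v^*u/\lambda ,$$
and therefore
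$$e=u^*\Gamma u+\frac{v^*u}{\lambda}=u^*\Gamma u-\frac{v^*\Gamma^{-1}v}{1+|\lambda|^2}\le(1-\delta)u^*\Gamma u .\tag{4}$$

If (3) holds, then $\Gamma^{-1}v=-(B^\top-\bar\lambda I)W_0v/\bar\lambda$. Since $B^\top-\bar\lambda I$ is nonsingular, $u=-W_0v/\bar\lambda$. The first equality in (4) now gives
$$e=|\lambda|^{-2}\,v^*(W_0\Gamma W_0-W_0)v .$$
This is nonpositive because $0\preceq W_0\preceq\Gamma^{-1}$. (QED)

**Theorem 8** Apply Algorithm 1 to Problem 1 under Assumption 2. Suppose that the model is nonresonant and that one of the following holds.

(a) The model is definite, and the score rule is used.

(b) $U^\top\Sigma U\preceq\delta\Gamma$, and the score rule is used.

(c) All $|\lambda_i|<1$, and the modulus rule is used.

Then, with probability one, $\hat A$ is defined for all large $n$ and $\hat A\to A$. In particular, the eigenvalues converge with their multiplicities, and the spectral projector of each cluster converges. If the noise has finite fourth moments, then $\|\hat A-A\|=O_P(n^{-1/2})$.

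**Proof** We work on the event of Lemma 3. The limit $AG$ of $C_n$ has rank $r$ and range $\mathcal U$, so $\hat U\hat U^\top\to UU^\top$. An orthogonal change of the basis $\hat U$ does not affect the output. We may therefore assume that $\hat U\to U$.

Then $H_n$ converges to a matrix $H$. By (2), the eigenvalues of $H$ are the $\lambda_i$ and the $-1/\lambda_i$, and these two groups are disjoint. Thus $r$ eigenvalues of $H_n$ approach the first group and $r$ approach the second. We claim that line 4 eventually keeps those approaching the first. In case (c), this is immediate.

For the score rule, every accumulation point of the pairs $(\lambda,u)$ satisfies the hypothesis of Lemma 7. The corresponding limit of the scores is $e/(u^*Pu)$, where
$$P=\lim\hat P=\Gamma+U^\top\Sigma U\succ0 .$$
In case (a), these limits have a positive lower bound for the first group and are nonpositive for the second. In case (b), they are at least $1/(1+\delta)$ for the first group and at most $\max(0,1-\delta)$ for the second. The claim follows by compactness.

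Direct multiplication gives $[I,B]H=B[I,B]$. The row space of $[I,B]$ is therefore the left spectral subspace of $H$ for the first group. The spectral projector of a separated group of eigenvalues depends smoothly on the matrix. Hence $\hat B\to B$ and $\hat A\to A$.

For the rate, note that the leading singular subspace is also smooth near a matrix of rank $r$. Thus, for large $n$, $\hat A$ is a fixed smooth function of $M_n$. This function equals $A$ at $M(A,G_n,\Sigma)$, where $G_n=n^{-1}\bar X\bar X^\top$. With finite fourth moments, the entries of $M_n-M(A,G_n,\Sigma)$ have mean zero and variance $O(1/n)$. (QED)

Cases (a) and (c) place no restriction on $\Sigma$. In the example of Section 3, Algorithm 1 converges to the correct rotation for every $s$ and every $\theta\ne\pi/2$.

## 5. A necessary and sufficient condition

We now consider every model, including resonant ones, and determine what the data reveal without prior information such as stability.

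Equation (1) reduces to a Riccati equation for $G$. Describing its solutions by invariant subspaces is a classical technique [14], and the case where $AGA^\top-G$ is definite is covered by [15]. The complex form of the same quadratic map occurs as a hyperkähler moment map [16]. What we need is to determine, without a sign condition on $AGA^\top-G$, which solutions are covariance matrices.

**Definition 9** A *reflection* of $(A,G,\Sigma)$ consists of a matrix $V\in\mathbb R^{m\times d}$ of rank $d$ with $\mathcal R(V)\subset\mathcal U$, a matrix $\Lambda\in\mathbb R^{d\times d}$, and a symmetric matrix $W$ with $d/2$ positive and $d/2$ negative eigenvalues, such that
$$AV=V\Lambda,\qquad W+\Lambda^\top W\Lambda=V^\top G^+V,\qquad \Sigma+VW^{-1}V^\top\succeq0 .\tag{5}$$
The trivial case $d=0$ is allowed.

**Theorem 10** The models $(A',G',\Sigma')$ with $M(A',G',\Sigma')=M(A,G,\Sigma)$ are exactly those given by
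$$G'=G-VW^{-1}V^\top,\qquad \Sigma'=\Sigma+VW^{-1}V^\top,\qquad A'=AG(G')^+$$
for a reflection. The eigenvalues of $A'$ are obtained from those of $A$ by replacing each eigenvalue $\lambda$ of $\Lambda$ with $-1/\lambda$.

**Proof** Put $\Delta=G-G'$. The moment matrices agree if and only if
$$\Sigma'=\Sigma+\Delta,\qquad A'G'=AG,\qquad A'G'A'^\top-AGA^\top=-\Delta .$$
The second equation forces $\mathcal R(G')=\mathcal U$. Apart from the requirement $\Sigma+\Delta\succeq0$, we may thus work on $\mathcal U$ and regard $A$, $G$ and $G'$ as nonsingular. Eliminating $A'$ gives
$$A(GG'^{-1}G-G)A^\top=-\Delta .\tag{6}$$

Write $\Delta=VW^{-1}V^\top$, where $V$ has full column rank and $W$ is symmetric and nonsingular. Put $J=V^\top G^{-1}V$. By the Woodbury formula, $G'$ is nonsingular if and only if $W-J$ is, and then (6) reads
$$AV(W-J)^{-1}V^\top A^\top=-VW^{-1}V^\top .$$
Comparing ranges gives $AV=V\Lambda$ with $\Lambda$ nonsingular. The equation then becomes $W-J=-\Lambda^\top W\Lambda$. These are the first two relations in (5). Conversely, for nonsingular $W$, they imply that $G'$ is nonsingular and satisfies (6).

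It remains to decide when $G'\succ0$. Let $n_\pm$ count positive and negative eigenvalues. The matrix
$$\begin{pmatrix}G&V\\V^\top&W\end{pmatrix}$$
has Schur complements $G'$ and $W-J=-\Lambda^\top W\Lambda$. Counting its negative eigenvalues in both ways gives
$$n_-(G')+n_-(W)=n_+(W).$$
Thus $G'\succ0$ if and only if $n_+(W)=n_-(W)=d/2$.

Finally, $G'G^{-1}=I-VW^{-1}V^\top G^{-1}$ acts as the identity modulo $\mathcal R(V)$, and
$$G'G^{-1}V=-VW^{-1}\Lambda^\top W\Lambda .$$
Hence $A'=A(G'G^{-1})^{-1}$ agrees with $A$ modulo $\mathcal R(V)$, while $A'V=-VW^{-1}\Lambda^{-\top}W$. This gives the eigenvalues. (QED)

Nontrivial reflections do occur. The model
$$A=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad G=\operatorname{diag}(1,9),\qquad \Sigma=7I$$
has eigenvalues $\pm1/2$. It has the same moment matrix as
$$A'=\begin{pmatrix}0&2/7\\14&0\end{pmatrix},\qquad G'=\operatorname{diag}\Big(\frac1{28},\frac{63}4\Big),\qquad \Sigma'=\operatorname{diag}\Big(\frac{223}{28},\frac14\Big),$$
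whose eigenvalues are $\pm2$.

By Theorem 10, $M$ determines the eigenvalues exactly under the following condition.

> **Condition (I).** For every reflection, the multiset of eigenvalues of $\Lambda$ is invariant under $\lambda\mapsto-1/\lambda$.

**Corollary 11** Every definite model, resonant or not, satisfies Condition (I) for every $\Sigma$.

**Proof** Take a reflection and a solution $W_0\succeq0$ of (3). The matrix $W_1=V^\top UW_0U^\top V\succeq0$ satisfies the same linear equation in (5) as $W$. Hence $N=W-W_1$ satisfies $\Lambda^\top N\Lambda=-N$.

Since $N\preceq W$, we have $n_-(N)\ge d/2$. Since $N$ is congruent to $-N$, we also have $n_+(N)\ge d/2$. Thus $N$ is nonsingular, and $\Lambda=-N^{-1}\Lambda^{-\top}N$. (QED)

We next give one estimator that works whenever Condition (I) holds. It subtracts the noise covariance that maximizes the product of the canonical correlations between the two snapshots. With the notation of line 1 of Algorithm 1, let $S_n$ be any solution of
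$$\begin{aligned}&\min_S\ \det(\hat P-\hat U^\top S\hat U)\,\det(\hat P+\hat D-\hat U^\top S\hat U)\\&\text{subject to}\quad S\succeq0,\quad \operatorname{diag}(S,S)\preceq M_n .\end{aligned}\tag{7}$$
The feasible set is compact and contains zero. Define
$$\tilde A=\hat U\hat C(\hat P-\hat U^\top S_n\hat U)^{-1}\hat U^\top .$$

We say that an estimator is *consistent at a model* if it converges in probability to the eigenvalues for all signal sequences and noise laws that have this model.

**Theorem 12** Consider Problem 1 under Assumption 2.

(i) If Condition (I) holds, the eigenvalues of $\tilde A$ converge to those of $A$, with multiplicities, with probability one. If the only reflection is trivial, then $\tilde A\to A$ with probability one.

(ii) If Condition (I) fails, there is a second model, with different eigenvalues, such that no estimator is consistent at both models.

**Proof** (i) We use an elementary fact. If
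$$\begin{pmatrix}G_1&C^\top\\C&G_2\end{pmatrix}\succeq0$$
with $C$ nonsingular, then $G_1\succ0$ and $G_2\succeq CG_1^{-1}C^\top$. Consequently,
$$\det G_1\det G_2\ge(\det C)^2,\tag{8}$$
with equality if and only if $G_2=CG_1^{-1}C^\top$. In particular, $\tilde A$ is defined for large $n$.

As before, assume that $\hat U\to U$, and put $C=B\Gamma$. Lemma 3 implies that $M_n\succeq(1-\varepsilon_n)M$ for some $\varepsilon_n\to0$. Thus $(1-\varepsilon_n)\Sigma$ is feasible for large $n$, and its objective value tends to $(\det C)^2$.

The sequence $S_n$ is bounded. Let $S$ be an accumulation point, and put
$$G_1=U^\top(G+\Sigma-S)U,\qquad G_2=U^\top(AGA^\top+\Sigma-S)U .$$
The matrix $N=M-\operatorname{diag}(S,S)$ is positive semidefinite, and minimality forces equality in (8). With $B'=CG_1^{-1}$, we obtain $G_2=B'G_1B'^\top$.

It follows that the quadratic form of $N$ vanishes on all vectors $(-UB'^\top t,Ut)$. These vectors therefore lie in the kernel of $N$. The first block row of this relation shows that $G+\Sigma-S$ maps $\mathcal U$ into itself. Since it is positive semidefinite,
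$$G+\Sigma-S\succeq G':=UG_1U^\top .$$
Put $A'=UB'U^\top$ and $\Sigma'=G+\Sigma-G'\succeq S\succeq0$. Then
$$A'G'=AG,\qquad A'G'A'^\top-G'=U(G_2-G_1)U^\top=AGA^\top-G .$$
Thus $(A',G',\Sigma')$ is a model with moment matrix $M$, and $\tilde A\to A'$ along the chosen subsequence. Every subsequence has such a further subsequence, so Theorem 10 proves (i).

(ii) Theorem 10 gives a model with the same $M$ and different eigenvalues. In either model, let the noise be Gaussian, and draw the signal vectors independently from the centered Gaussian law with the signal covariance of that model. Almost every signal sequence satisfies Problem 1. In both cases, the columns of $Z$ are independent with law $N(0,M)$.

By dominated convergence over the signal sequence, an estimator consistent at both models would have two different limits in probability under this one law. This is impossible. (QED)

Hypotheses (b) and (c) of Theorem 8 are prior information, which may select one of several compatible models. In the example above, stability selects $\pm1/2$.

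## 6. Arbitrary sensors and continuous spectra

For measure-preserving systems, the noise need not be additive, and the invariant subspace need not have finite dimension. All function spaces below are real, and spectra refer to their complexifications.

**Problem 13** Let $f$ be an invertible measure-preserving map of a standard probability space $(\Omega,\mu)$. A *sensor* is a Markov kernel $\kappa$ from $\Omega$ to a space of readings. A pair of readings $(\zeta,\zeta')$ is generated by drawing $z$ from $\mu$, and then drawing $\zeta$ from $\kappa(z,\cdot)$ and $\zeta'$ from $\kappa(f(z),\cdot)$ independently. We observe $n$ independent pairs, while $f$, $\mu$ and $\kappa$ are unknown.

Let $\nu$ be the law of a reading, and choose a dictionary $\varphi_1,\varphi_2,\ldots\in L^2(\nu)$. Define
$$(T\varphi)(z)=\int\varphi\,d\kappa(z,\cdot),\qquad g_i=T\varphi_i .$$
Suppose that the closed span $\mathcal V\subset L^2(\mu)$ of the $g_i$ satisfies $\mathcal K\mathcal V=\mathcal V$. Find the spectrum of $K=\mathcal K|_{\mathcal V}$.

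We form $X$ and $Y$ by evaluating $\varphi_1,\dots,\varphi_m$ at the first and second readings. Conditional independence and the strong law give, with probability one,
$$(C_n)_{ij}\to\langle Kg_i,g_j\rangle,\qquad D_n\to0,\qquad P_n\to G+\Sigma .\tag{9}$$
Here $G$ is the Gram matrix of $g_1,\dots,g_m$, and $\Sigma$ is the average conditional covariance of the dictionary given the state.

**Corollary 14** Suppose that $g_1,\dots,g_m$ span $\mathcal V$, and let $r=\dim\mathcal V$. Whatever the sensor is, the eigenvalues of $\tilde A$ converge to those of $K$ with probability one. In the nonresonant case, Algorithm 1 with the score rule has the same property.

**Proof** We have $g\circ f=Ag$ and $AGA^\top=G$, so (9) is the limit (1). The range inclusion in Lemma 3 holds because a random vector lies almost surely in the range of its second moment matrix. The model is definite by Lemma 6. Apply Corollary 11 and Theorems 8 and 12. (QED)

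For example, let the state lie on a torus, let the dictionary consist of pairs of sines and cosines, and let the sensor add noise of unknown law. Then $T$ multiplies each Fourier mode by a constant. If these constants are nonzero, a dictionary that is invariant without noise satisfies the hypothesis of the corollary.

For noise-free data, convergence of spectral quantities as the dictionary grows was proved in [17, 18]. The next theorem gives such a result for an arbitrary unknown sensor. For fixed $m$, the limiting eigenvalues are given by the phases of a sectorial matrix in the sense of [19].

**Theorem 15** In Problem 13, suppose that the $g_i$ are linearly independent and that the spectrum of $K$ lies in $\{\operatorname{Re}\lambda>0\}$. Apply Algorithm 1 with $r=m$ and the score rule. With probability one, for all $i,j$ and all $k\in\mathbb Z$,
$$\lim_{m\to\infty}\lim_{n\to\infty}(\hat A^{k-1}C_n)_{ij}=\langle K^kg_i,g_j\rangle .\tag{10}$$
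For $i=j$, the inner limits are the moments of a positive measure on the unit circle, supported on the limiting computed eigenvalues. As $m\to\infty$, this measure converges weakly to the spectral measure of $g_i$.

**Proof** Put $K_\pm=(K\pm K^*)/2$. By assumption, $K_+\succeq cI$ for some $c>0$. Thus $[a,b]=\langle K_+a,b\rangle$ is an equivalent inner product on $\mathcal V$, for which $L=K_+^{-1}K_-$ is bounded and skew-adjoint. Since $K_+^2-K_-^2=I$, the operator $R=(I-L^2)^{1/2}$ equals $K_+^{-1}$. Hence
$$K=(I+L)R^{-1},\qquad \langle a,b\rangle=[Ra,b],\qquad \langle Ka,b\rangle=[(I+L)a,b].$$

Let $\Pi_m$ be the projection onto $\operatorname{span}(g_1,\dots,g_m)$ that is orthogonal for $[\cdot,\cdot]$. Define
$$L_m=\Pi_mL\Pi_m,\qquad R_m=(I-L_m^2)^{1/2},\qquad K_m=(I+L_m)R_m^{-1}.$$
The operator $K_m$ preserves this span, preserves $[\cdot,\cdot]$, and commutes with $R_m$. Define $m\times m$ matrices $A_m$ and $G_m\succ0$ by
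$$K_mg_i=\sum_{j\le m}(A_m)_{ij}g_j,\qquad (G_m)_{ij}=[R_mg_i,g_j].$$
Then $A_mG_mA_m^\top=G_m$ and $(A_mG_m)_{ij}=\langle Kg_i,g_j\rangle$. The eigenvalues of $A_m$ have the form $(1+it)/\sqrt{1+t^2}$ with $t$ real. Thus $(A_m,G_m)$ is nonresonant, and it is definite by Lemma 6.

The proof of Theorem 8(a) uses only the limits of $C_n$ and $D_n$ and the positive definiteness of $\lim\hat P$. By (9), it therefore gives $\hat A\to A_m$. The inner limit in (10) is
$$(A_m^kG_m)_{ij}=[R_mK_m^kg_i,g_j].$$

The operators $L_m$ are uniformly bounded and converge strongly to $L$. Polynomial approximation gives $R_m^{\pm1}\to R^{\pm1}$ strongly. Since $K_m^{-1}=(I-L_m)R_m^{-1}$, we also have $K_m^{\pm1}\to K^{\pm1}$ strongly. This proves (10).

For $i=j$, the inner limits are the moments of a spectral measure of $K_m$, which is orthogonal for the inner product $[R_m\cdot,\cdot]$. Convergence of all moments of positive measures on the circle implies weak convergence. (QED)

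The hypothesis $|\arg\lambda|<\pi/2$ means more than four samples per period, that is, frequencies below half the Nyquist frequency. The case $k=0$ of (10) recovers the noise-free Gram matrix, and hence also the noise covariance.

Identifiability holds under weaker conditions. The last step of the following proof is the known argument that congruent unitary matrices are unitarily similar; see [20].

**Theorem 16** Suppose that two instances of Problem 13 have the same dictionary and the same law of $(\zeta,\zeta')$. Their operators $K$ and $K'$ are orthogonally equivalent if the first instance satisfies either of the following conditions.

(a) $\|T\varphi\|\ge c\|\varphi\|$ on the span of the dictionary, for some $c>0$.

(b) The essential spectrum of $K$ lies in $\{\operatorname{Re}\lambda>0\}$.

**Proof** For $\varphi,\chi$ in the span of the dictionary,
$$\langle KT\varphi,T\chi\rangle=\langle K'T'\varphi,T'\chi\rangle .\tag{11}$$
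In case (a), $\|T'\varphi\|\le\|\varphi\|\le c^{-1}\|T\varphi\|$. Hence $T'=ST$ on this span, for a bounded operator $S:\mathcal V\to\mathcal V'$ with dense range, and $K=S^*K'S$.

In case (b), we claim that $\|T\varphi\|\le c'\|T'\varphi\|$ for some $c'$. Otherwise, there are unit vectors $a_j=T\chi_j$ with $T'\chi_j\to0$. By (11), $a_j\to0$ weakly and $\langle K_+a_j,a_j\rangle\to0$. This is impossible, because $K_+$ is a uniformly positive operator plus an operator of finite rank. We thus reach the preceding situation with the two instances exchanged.

The identity $K=S^*K'S$ shows that $S$ is bounded below, so $S$ is invertible. Take its polar decomposition $S=OR$, and put $K''=O^*K'O$. Then $K=RK''R$, and $K^*K=I$ gives $K''^*R^2K''=R^{-2}$. Taking positive square roots yields $RK''=K''R^{-1}$. Hence $K=K''$. (QED)

Case (a) places no restriction on the spectrum. It includes a sensor that reports the true state with probability $p>1/2$ and otherwise applies an unknown $\mu$-preserving Markov kernel. In that case, one can take $c=2p-1$.

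We finally show that the frequency bound is sharp. The construction is a back-and-forth argument.

**Lemma 17** Let $K,K'$ be orthogonal operators on separable real Hilbert spaces with dense subspaces $\mathcal E,\mathcal E'$. Suppose that each essential spectrum contains nonreal points in both half-planes $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda<0$. Then there are linearly independent sequences $g_i\in\mathcal E$ and $g_i'\in\mathcal E'$, each with dense span, such that
$$\langle Kg_i,g_j\rangle=\langle K'g_i',g_j'\rangle\qquad\text{for all }i,j .\tag{12}$$

**Proof** Call a finite-dimensional subspace $\mathcal F\subset\mathcal E$ *free* if $\mathcal F\cap K^2\mathcal F=\{0\}$. Fix a free $\mathcal F$, a vector $x_0\in\mathcal E$, and a sign. We first find $w\in\mathcal E$ such that, for every $t\ne0$, the vector $x=x_0+tw$ has these properties:

1. $x\notin\mathcal F$, and $\mathcal F+\mathbb Rx$ is free.
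2. $\langle Kx,a\rangle=\langle Kx_0,a\rangle$ and $\langle Ka,x\rangle=\langle Ka,x_0\rangle$ for all $a\in\mathcal F$.
3. $\langle Kx,x\rangle=\langle Kx_0,x_0\rangle\pm t^2$.

Put $\mathcal N=\sum_{|j|\le2}K^j(\mathcal F+\mathbb Rx_0)$. Choose a nonreal point $\lambda$ of the essential spectrum with $\pm\operatorname{Re}\lambda>0$. The real spectral subspace of a small neighborhood of $\{\lambda,\bar\lambda\}$ has infinite dimension. Since $|\operatorname{Re}\lambda^2|<1$, it contains a vector $w\perp\mathcal N$ with
$$\pm\langle Kw,w\rangle>0,\qquad |\langle K^2w,w\rangle|<\|w\|^2 .$$
These conditions are open, and $\mathcal E\cap\mathcal N^\perp$ is dense in $\mathcal N^\perp$. We may therefore take $w\in\mathcal E$ and scale it so that $\langle Kw,w\rangle=\pm1$.

Properties 2 and 3 follow from $w\perp\mathcal N$. The vectors $w$ and $K^2w$ are independent, and both are orthogonal to $\mathcal F+K^2\mathcal F+\operatorname{span}(x_0,K^2x_0)$. Thus $x$ and $K^2x$ are independent modulo $\mathcal F+K^2\mathcal F$, which is property 1.

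Now suppose that the first $k$ vectors on each side satisfy (12) and have free spans $\mathcal F,\mathcal F'$. Taking $t$ small, choose $g_{k+1}$ within $1/(k+1)$ of any prescribed vector, with property 1.

Since $K'^{-1}\mathcal F'\cap K'\mathcal F'=\{0\}$, the $2k$ functionals
$$x\mapsto\langle K'x,g_i'\rangle,\qquad x\mapsto\langle K'g_i',x\rangle$$
are independent on the dense subspace $\mathcal E'$. Some $x_0\in\mathcal E'$ therefore gives them the values required by (12). Applying the construction once if necessary, we may assume that $\langle K'x_0,x_0\rangle\ne\langle Kg_{k+1},g_{k+1}\rangle$. Applying it again with the appropriate sign and $t\neq0$ gives $g_{k+1}'$.

Alternate the roles of the two spaces, and let the prescribed vectors run through countable dense sets, each vector infinitely often. Both spans are then dense. (QED)

**Theorem 18**

(i) Any two operators $K,K'$ as in Lemma 17 occur in instances of Problem 13 that have additive Gaussian noise, the same dictionary, and the same law of $(\zeta,\zeta')$.

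(ii) Any two invertible aperiodic measure-preserving systems admit sensors for which $T$ and $T'$ have dense range in the full $L^2$ spaces and the laws of $(\zeta,\zeta')$ coincide.

**Proof** (i) Realize each operator as the Koopman operator of a Gaussian dynamical system, restricted to its space of centered Gaussian variables. Take the sequences of Lemma 17, with infinite Gram matrices $G$ and $G'$.

The first sensor reports $(g_i(z))_i$ plus independent Gaussian noise of covariance $G'$. The second reports $(g_i'(z))_i$ plus independent Gaussian noise of covariance $G$. Use the coordinates as the dictionary. Both pair laws are centered Gaussian with diagonal covariance blocks $G+G'$, and their off-diagonal blocks agree by (12).

(ii) By Rokhlin's lemma, the Koopman operator of an aperiodic system has the whole unit circle as its spectrum. Apply Lemma 17 on the spaces of functions of mean zero, with $\mathcal E,\mathcal E'$ consisting of the bounded ones. Choose $\varepsilon_i>0$ such that
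$$\sum_i\varepsilon_i\max(\|g_i\|_\infty,\|g_i'\|_\infty)\le\tfrac12 .$$
Let the first sensor return $y\in[0,1]$ with density $1+\sum_i\varepsilon_ig_i(z)\cos(i\pi y)$, and define the second in the same way from the $g_i'$. The first pair law has density
$$1+\sum_{i,j}\varepsilon_i\varepsilon_j\langle Kg_i,g_j\rangle\cos(j\pi y)\cos(i\pi y'),$$
which equals the second by (12). Finally, $T1=1$ and $T\cos(i\pi\,\cdot)=\varepsilon_ig_i/2$, so $T$ has dense range. The same holds for $T'$. (QED)

For every $\varepsilon>0$, part (i) applies to inequivalent operators with spectra in $|\arg\lambda|\le\pi/2+\varepsilon$. The correlations on the right side of (10) determine $K$ up to equivalence, so no method can recover them for all systems in that band. By part (ii), an irrational rotation and a Bernoulli shift can produce identically distributed snapshot pairs. Some condition such as those of Theorem 16 is therefore necessary.

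## 7. Concluding remarks

We removed the assumption of a known noise covariance from the convergence theory of the DMD for snapshot pairs. With a finite-dimensional invariant subspace, the only obstruction is the replacement of eigenvalues by their mirror images. We determined exactly when this is possible, and gave an estimator that is strongly convergent in all other cases. For measure-preserving systems, we obtained convergence under any memoryless sensor, including continuous spectra up to a sharp frequency bound.

Our analysis takes the rank as given and requires the errors in the two snapshots to be uncorrelated. The optimization problem (7) is nonconvex, and we do not claim that it can be solved efficiently. Theorem 16 proves identifiability only. A convergent algorithm covering all of its cases is left open.
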